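# Moment Guided Diffusion Beyond the Laplace Threshold: Condensation and a Logarithmic Lower Bound for $\ell^1$–$\ell^2$ Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment Guided Diffusion (MGD) samples maximum entropy distributions and estimates their entropy, with an error conjectured to be $O(\sigma^{-2})$ in the volatility $\sigma$. Its authors ask what it does when no maximum entropy distribution exists. We answer this for the sparsity moments $\phi(x)=(|x|,x^2)$ and for scalar data that are Gaussian scale mixtures of finite variance. Existence then fails exactly when the data are sparser than a Laplace variable. Up to this threshold, the conjectured rate holds. Beyond it, the error of the entropy estimate is asymptotic to an explicit constant times $\sigma^{-4/3}$. The excess variance is carried by an event of probability $\exp(-\Theta(\sigma^{2/3}))$, whose exponent we compute. For continuous-time MGD with $n$ interacting replicas, where $\log^9\sigma\le n\le\exp(o(\sigma^{2/3}))$, the error beyond the threshold is at least $c/\log^2(n\sigma)$ with probability tending to one. In this range, the budget $n\sigma^2$ needed for accuracy $\delta$ jumps at the threshold from polynomial in $1/\delta$ to at least $\exp(c/\sqrt\delta)$.

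## 1 Introduction

Maximum entropy models describe data through a few moments $\mathbb E[\phi(X)]$. Lempereur, Cuvelle-Magar, Coeurdoux, Mallat and Vanden-Eijnden [1] sample them with MGD, a diffusion whose moments follow a path from noise to data. Its multipliers also give an entropy estimate $H_*^\sigma$. With $n$ replicas, their algorithm costs a multiple of $n\sigma^2$. They conjecture an error $O(\sigma^{-2})$ when maximum entropy distributions exist along the path, and leave open what happens otherwise.

The question arises for the basic measure of sparsity, the comparison of $\ell^1$ and $\ell^2$ norms. These norms of wavelet coefficients are the first two families of scattering moments in [1]. For $\phi(x)=(|x|,x^2)$, there is no maximum entropy distribution when $\mathbb EX^2>2(\mathbb E|X|)^2$ [2]. This happens for a Student variable with three degrees of freedom, or for a Gaussian variable set to zero a quarter of the time. The Laplace test in [1, Section 5.1.3] lies exactly at the threshold.

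We determine the behavior of MGD on both sides of this threshold, as summarized in Table 1. Beyond it, MGD first follows a metastable state. It then meets the variance constraint by sending a mass of about $L^{-2}$ to a distance of about $L$, where $\log L$ is of order $\sigma^{2/3}$. Polynomially many replicas cannot represent such a small mass, and their entropy estimate converges at best logarithmically.

**Table 1.** Error of the entropy estimate for $\phi=(|x|,x^2)$ under Hypothesis 2.1. The last column concerns the continuous-time system, with $n$ as in Theorem 4.4.

| Data | Maximum entropy law | MGD SDE | $n$ replicas |
|---|---|---|---|
| At most as sparse as Laplace | exists | $O(\sigma^{-2})$ | $O_{\mathbb P}(\sigma^{-2}+n^{-1/4})$ |
| Sparser than Laplace | does not exist | $\sim\frac32(\gamma/4)^{2/3}\sigma^{-4/3}$ | $\ge c/\log^2(n\sigma)$ |

The equilibrium transition is known. Chatterjee [3] proved that, beyond the threshold, the uniform law on the intersection of an $\ell^1$ and an $\ell^2$ sphere puts the excess energy in one coordinate. Bruna and Mallat [2] discuss the consequences for sparse models. Related dynamics have been studied in physics [4], and Iubini and Politi [5] describe the metastable negative-temperature states that also appear here. Metastability and loss of mass at infinity are familiar from Becker–Döring theory and its diffusive analogues [6, 7, 8].

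Fokker–Planck equations with a driven first moment are analyzed in [9], and Kramers-type transitions for them in [10]. Recent work on constrained Langevin dynamics includes [11, 12]. To our knowledge, none of these works treats a moment path that leaves the exponential family, or gives the asymptotics and the lower bound below.

Section 2 reviews the setting and Section 3 reduces MGD to a reflected diffusion. Section 4 states the results and explains the mechanism. All proofs are in the appendices.

## 2 Background: Sparse Maximum Entropy and Moment Guidance

### 2.1 Maximum Entropy with $\ell^1$ and $\ell^2$ Moments

Throughout, $\phi(x)=(|x|,x^2)$ on $\mathbb R$. We write a moment vector as $m=(u,2\mu u^2)$. The sparsity ratio $\mu$ is $\pi/4$ for a centered Gaussian and $1$ for a Laplace law. Let $S(m)$ be the supremum of the entropy $H(p)=-\int p\log p$ under $\mathbb E_p[\phi]=m$.

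For $\pi/4\le\mu\le1$, the supremum is attained by an even density $p_*$ [2, 3]. Under $p_*$, the variable $|x|/u$ has density

$$\rho^*_\mu(y)\propto e^{a^*y^2/2-b^*y}\quad(y\ge0),\qquad a^*\le0\le b^*=1+2\mu a^*,$$

where $a^*$ is continuous in $\mu$. For $\mu\ge1$, we set $a^*=0$ and $\rho_\mu^*(y)=e^{-y}$.

When $\mu>1$, the supremum is not attained. It equals the Laplace entropy $1+\log(2u)$, and is approached by adding a small distant bump to a Laplace density. In both cases,

$$S(m)=\log(2u)+H(\rho_\mu^*),\qquad \tfrac{d}{d\mu}H(\rho^*_\mu)=-a^*. \tag{1}$$

### 2.2 Moment Guided Diffusion

Let $0<\mathbb EX^2<\infty$ and let $Z$ be an independent standard Gaussian, with density $p_0$. We use the interpolant of the experiments in [1]:

$$I_t=\cos(\tfrac{\pi t}2)Z+\sin(\tfrac{\pi t}2)X,\qquad m_t=\mathbb E[\phi(I_t)]=(u_t,2\mu_tu_t^2).$$

A solution of MGD is a weak solution of

$$dX_t=(\eta_t-\sigma^2\theta_t)^\top\nabla\phi(X_t)\,dt+\sqrt2\,\sigma\,dW_t,\qquad X_0=Z, \tag{2}$$

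with deterministic square-integrable multipliers, such that $\mathbb E[\phi(X_t)]=m_t$. Here $G_t\eta_t=\dot m_t$, where $G_t=\mathbb E[\nabla\phi\cdot\nabla\phi^\top(X_t)]$. By the Itô–Tanaka formula, the constraint is equivalent to the equation $G_t\theta_t=\mathbb E[\Delta\phi(X_t)]$ of [1], with $\Delta|x|=2\delta_0$.

We write $p_t^\sigma$ for the density of $X_t$. The entropy estimate is $H_*^\sigma=H_*^\sigma(1)$, where

$$H_*^\sigma(t)=H(p_0)+\int_0^t\theta_s^\top\dot m_s\,ds.$$

**Hypothesis 2.1.** The path $m_t$ is $\mathcal C^1$, its derivative has bounded variation, and $\dot\mu_t\ge0$. If $\mu_1>1$, then at the first time $t_c$ with $\mu_{t_c}=1$,

$$\gamma:=u_{t_c}^2\,\dot\mu_{t_c}>0.$$

**Lemma 2.2.** *Hypothesis 2.1 holds for every Gaussian scale mixture $X=\Sigma Z'$, where $Z'$ is standard Gaussian, $\Sigma\ge0$ is independent of $Z'$, and $0<\mathbb E\Sigma^2<\infty$.*

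This class contains the Laplace, finite-variance Student and Bernoulli–Gaussian laws. We assume Hypothesis 2.1 from now on. Constants $c,C>0$ depend only on the path $m_t$, and limits are taken as $\sigma\to\infty$.

## 3 Moment Guided Diffusion for Sparse Data

### 3.1 The Reflected SDE

We normalize amplitude and time by

$$Y=|X_t|/u_t,\qquad U=Y-2\mu,\qquad v=2\mu-1>\tfrac12,\qquad d\tau=\sigma^2u_t^{-2}dt.$$

Then $\mathbb EY=1$ and $\mathbb EY^2=2\mu$, and $\tau$ runs over $[0,T]$ with $T\asymp\sigma^2$. For functions of time, a prime denotes $d/d\tau$. The supremum and the total variation of $\mu'$ are both $O(1/T)$. Let $\tau_c$ correspond to $t_c$, with $\tau_c=T$ if $\mu_1\le1$.

**Proposition 3.1 (Reduction).** *Any solution of MGD, on $[0,1]$ or on an initial subinterval, satisfies*

$$dU=(aU-1-\mu')\,d\tau+\sqrt2\,dW+d\ell, \tag{3}$$

*where $a\ge-2$ is deterministic and square integrable, and $\ell$ reflects $Y$ at $0$. Let $\rho$ be the density of $Y$, and set*

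$$\bar a=a-\mu'/v,\qquad r=\partial_y\log\rho(Y)+1-\bar aU,\qquad J=\mathbb E r^2,\qquad \Delta=D_{\rm KL}(\rho\|\rho^*_\mu).$$

*Then $dH_*^\sigma=d\log u-\bar a\,d\mu$, and the error $\mathcal E=S(m_t)-H_*^\sigma(t)$ satisfies*

$$\mathcal E(\tau)=\int_0^\tau(\bar a-a^*)\mu'=\Delta(\tau)+\int_0^\tau J. \tag{4}$$

The second equality is the entropy production formula of [1] in these variables.

**Proposition 3.2 (Existence).** *For all large $\sigma$, MGD has a solution on $[0,1]$, unique in law.*

### 3.2 Interacting Replicas

Algorithm 1 of [1] adds noise to $n$ replicas, then moves them along $\nabla\phi$ to restore their empirical moments. We study its continuous-time version, written for the amplitudes:

$$d|X^i_t|=d\zeta^1_t+2|X^i_t|\,d\zeta^2_t+\sqrt2\,\sigma\,dW^i_t+d\mathcal L^i_t,\qquad \frac1n\sum_i\phi(X^i_t)=m_t. \tag{5}$$

The $W^i$ are independent, $\mathcal L^i$ reflects $|X^i|$ at zero, and the continuous semimartingale $\zeta$ enforces the constraint. Since $d\zeta$ replaces $(\eta-\sigma^2\theta)dt$, the entropy estimate is

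$$\widehat H^\sigma_n=H(p_0)+\sigma^{-2}\int_0^1\dot m_t^\top(\eta_t\,dt-d\zeta_t).$$

We allow any initial configuration with empirical moments $m_0$ such that

$$\frac1n\sum_ie^{|X_0^i|}\le3,\qquad\frac1n\sum_i|X_0^i|^3\ge\frac32. \tag{6}$$

The Gaussian values of these averages are about $2.77$ and $1.60$.

**Proposition 3.3.** *If $n\ge8\mu_1$, then (5)–(6) has a unique strong solution on $[0,1]$.*

## 4 Entropy Estimation: Convergence and Lower Bounds

### 4.1 Up to the Threshold

**Theorem 4.1.** *Under Hypothesis 2.1, if $\mu_1\le1$, then for all large $\sigma$,*

$$D_{\rm KL}(p_1^\sigma\|p_*)\le H(p_*)-H_*^\sigma\le C\sigma^{-2}.$$

This proves both rates conjectured in [1, Section 4] for these data, including the Laplace test.

### 4.2 Condensation Beyond the Threshold

**Theorem 4.2 (Sharp asymptotics).** *Under Hypothesis 2.1, suppose $\mu_1>1$. Then*

$$S(m_1)-H_*^\sigma=\Big(\frac32+o(1)\Big)\Big(\frac\gamma4\Big)^{2/3}\sigma^{-4/3}.$$

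*The density $p_1^\sigma$ converges in relative entropy to $(2u_1)^{-1}e^{-|x|/u_1}$. With*

$$L=\exp\big((16\gamma)^{-1/3}\sigma^{2/3}\big),$$

*we have, for every $\delta\in(0,1)$,*

$$\mathbb E\big[X_1^2\,;\,L^{1-\delta}\le|X_1|\le L^{1+\delta}\big]\longrightarrow\mathbb EX^2-2u_1^2>0.$$

The variance constraint holds exactly, but it takes a very large sample to observe it.

**Corollary 4.3.** *In the setting of Theorem 4.2, draw $N\to\infty$ independent samples from $p_1^\sigma$ and fix $\delta\in(0,1)$. Their empirical second moment tends in probability to $2u_1^2$ if $N\le L^{2-\delta}$, and to $\mathbb EX^2$ if $N\ge L^{2+\delta}$.*

The proofs are in Appendix B. The following heuristic explains the constants. Just after $\tau_c$, the ratio $\mu$ grows at speed $\varepsilon=\gamma\sigma^{-2}$. MGD follows the metastable well of the potential $y-ay^2/2$, with $a\approx\mu-1$. The barrier has height about $1/(2a)$.

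A mass $e^{-1/(2a_0)}$ escapes while $a\approx a_0$, and is then dilated by the drift. At a later value $a$, it contributes

$$\exp\Big(\frac{a^2-a_0^2}{\varepsilon}-\frac1{2a_0}\Big)$$

to the second moment. This first reaches order one for $a_0^3=\varepsilon/4$ and $a^2=3a_0^2$. The escaped mass then absorbs the excess variance, and $a$ falls back to nearly zero. By (4), the accumulated error is $3a_0^2/2$.

### 4.3 Lower Bound for Interacting Replicas

**Theorem 4.4 (Cost transition).** *Assume Hypothesis 2.1 and (6). Let $\sigma\to\infty$ with $n\ge\log^9\sigma$.*

*(i) If $\mu_1\le1$, then $S(m_1)-\widehat H_n^\sigma=O_{\mathbb P}(\sigma^{-2}+n^{-1/4})$.*

*(ii) If $\mu_1>1$ and $\log n=o(\sigma^{2/3})$, then*

$$\mathbb P\Big(S(m_1)-\widehat H_n^\sigma\ge\frac c{\log^2(n\sigma)}\Big)\longrightarrow1.$$

In case (i), a budget $n\sigma^2=O(\delta^{-5})$ gives accuracy $\delta$ at any fixed confidence level. In case (ii), within the stated range of $n$, that accuracy requires $n\sigma^2\ge\exp(\sqrt{c/\delta})$. The range includes $n=\sigma^k$ for every $k>0$.

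The proof is in Appendix C. An exact equation for the third empirical moment shows that the replicas remain metastable until $\mu-1$ is of order $1/\log(n\sigma)$. The same equation shows that the resulting error cannot be recovered later.

**Remark 4.5 (Orthogonal wavelets).** Split an orthonormal basis of $\mathbb R^d$ into scales of sizes $d_j$. Constrain the mean absolute value and the mean square of the coefficients at each scale. MGD then decouples into copies of (2). If each scale satisfies Hypothesis 2.1, the scalar errors add with weights $d_j$. With $n_{\rm rep}$ replicas, scale $j$ is the system (5) with $n=n_{\rm rep}d_j$.

## 5 Conclusion

For $\ell^1$–$\ell^2$ moments and under Hypothesis 2.1, the entropy estimate of the MGD SDE remains consistent when the maximum entropy distribution ceases to exist. Its rate drops from $\sigma^{-2}$ to $\sigma^{-4/3}$, and this rate relies on events too rare to be simulated. With polynomially many replicas, convergence is at best logarithmic.

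These are lower bounds for MGD, since $S(m)$ is explicit beyond the threshold. They do not contradict the conjectures of [1], which assume existence. We have not analyzed time discretization, schedules that stop at the threshold, or the complex wavelets and cross-scale moments of the full scattering model.

## References

[1] E. Lempereur, N. Cuvelle-Magar, F. Coeurdoux, S. Mallat, E. Vanden-Eijnden, "MGD: Moment guided diffusion for maximum entropy generation," arXiv:2602.17211.

[2] J. Bruna, S. Mallat, "Multiscale sparse microcanonical models," arXiv:1801.02013.

[3] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," arXiv:1011.4043.

[4] G. Gotti, S. Iubini, P. Politi, "Relaxation dynamics and finite-size effects in a simple model of condensation," arXiv:2301.07546.

[5] S. Iubini, A. Politi, "Effective grand-canonical description of condensation in negative-temperature regimes," arXiv:2406.15140.

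[6] O. Penrose, "Metastable states for the Becker–Döring cluster equations," *Comm. Math. Phys.* 124, 1989.

[7] J. G. Conlon, A. Schlichting, "A non-local problem for the Fokker–Planck equation related to the Becker–Döring model," arXiv:1711.00782.

[8] J. G. Conlon, M. Dabkowski, J. Wu, "On large time behavior and selection principle for a diffusive Carr–Penrose model," arXiv:1411.2007.

[9] S. Eberle, B. Niethammer, A. Schlichting, "Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation," arXiv:1612.01427.

[10] M. Herrmann, B. Niethammer, J. J. L. Velázquez, "Rate-independent dynamics and Kramers-type phase transitions in nonlocal Fokker–Planck equations with dynamical control," arXiv:1212.3128.

[11] Z. Yao, D. Paulin, "Training-free generative sampling via moment-matched score smoothing," arXiv:2605.14276.

[12] M. A. A. Assadek, "A constrained Wasserstein gradient flow for mean-field Langevin dynamics," arXiv:2610.06343.

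[13] H. Föllmer, "Time reversal on Wiener space," *Lecture Notes in Math.* 1158, 1986.

[14] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2008.

[15] E. A. Carlen, W. Gangbo, "Constrained steepest descent in the 2-Wasserstein metric," *Ann. of Math.* 157, 2003.

[16] J. M. Harrison, M. I. Reiman, "Reflected Brownian motion on an orthant," *Ann. Probab.* 9, 1981.

## Appendix A: Preliminary Proofs

**Proof of Lemma 2.2.** Put $\alpha=\pi t/2$ and $f(\alpha)=(\cos^2\alpha+\Sigma^2\sin^2\alpha)^{1/2}$, so that $u_t=\sqrt{2/\pi}\,\mathbb Ef$. On $[0,\pi/2]$, the function $f$ is smooth, with $|f'|\le1+\Sigma$ and $f''+f\ge0$. Hence $u$ is $\mathcal C^1$ and its derivative has bounded variation.

With $w=\mathbb E\Sigma^2\sin^2\alpha/\mathbb Ef^2$,

$$\mu_t=\frac\pi4\Big(\mathbb E\sqrt{1-w+w\Sigma^2/\mathbb E\Sigma^2}\Big)^{-2}.$$

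The expectation is concave in $w$ and has derivative zero at $w=0$. It is strictly concave unless $\Sigma$ is constant. So either $\mu\equiv\pi/4$, or $\dot\mu>0$ on $(0,1)$. ∎

We use the following standard fact [13], [14, Chapter 10]. Let $dX=\beta_\tau(X)d\tau+\sqrt2\,dW$ with $\int\mathbb E\beta^2d\tau<\infty$, starting from a law with finite entropy and second moment. Then its densities $p$ have time-integrable Fisher information, and solve the continuity equation with velocity $\beta-\partial\log p$. Moreover $H(p)$ is absolutely continuous, with

$$H'=\mathbb E[\partial\log p\,(\partial\log p-\beta)]. \tag{7}$$

We apply this to reflected diffusions through their even extensions.

**Proof of Proposition 3.1.** Tanaka's formula gives

$$dY=(aY-b)d\tau+\sqrt2\,dW+d\ell,\qquad a,b\in L^2.$$

The constraint $\mathbb EY^2=2\mu$ gives $b=1+2a\mu-\mu'$, which is (3). The constraint $\mathbb EY=1$ gives $0\le(\mathbb E\ell)'=1+va-\mu'$, so $a\ge-2$.

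After normalization, the transport term is $\mu'(y-1)/v$. Indeed, this is the unique affine field that moves the moments correctly without noise. The rest of the drift is $\bar ay-\bar b$, with $\bar b=1+2\mu\bar a$. Thus $\theta=(\bar b/u,-\bar a/(2u^2))$, and

$$\theta^\top dm=(\bar b-2\mu\bar a)\,d\log u-\bar a\,d\mu=d\log u-\bar a\,d\mu. \tag{8}$$

Together with (1), this proves the first equality in (4).

The velocity of $\rho$ is $\mu'(y-1)/v-r$, so the constraints imply $\mathbb Er=\mathbb E[Yr]=0$. Then (7) gives $H(\rho)'=J-\bar a\mu'$. Since $\Delta=H(\rho^*_\mu)-H(\rho)$ and $\Delta(0)=0$, the second equality follows. ∎

## Appendix B: Proofs for the MGD SDE

Consider a solution on any initial interval. Let $[0,\tau^\dagger]$ be the largest initial subinterval on which $\mathcal E\le T^{-1/2}$. By (4), both $\Delta$ and $\int J$ are at most $T^{-1/2}$ there. All estimates below are uniform on $[0,\tau^\dagger]$. They will give $\mathcal E=O(T^{-2/3})$, so that $\tau^\dagger$ is the end of the interval. Put $R=\log^2T$.

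### B.1 The Multiplier at a Fixed Time

**Lemma B.1.** *The following hold at almost every $\tau\le\tau^\dagger$.*

*(a) There are $\kappa\in[c,C]$ and $0\le\mathcal T\le\mathbb E[Y^2;Y>R]$ such that*

$$\kappa(\bar a-a^*)+\mathcal T=(\mu-1)_++O(\sqrt J+\Delta+T^{-2}).$$

*If $\mu\ge1$, then $\kappa=1+o(1)$.*

*(b) If $\mu\ge1$, then $|\bar a|\le C(\sqrt J+\sqrt\Delta)$.*

*(c) If $\mu-1\ge T^{-2/5}$, then $\bar a_-\le C(\sqrt J+T^{-2})/\sqrt{\mu-1}$.*

*Proof.* For Lipschitz $g$ with $g(0)=0$, integration by parts gives

$$\mathbb E[g'-g]+\bar a\,\mathbb E[Ug]=-\mathbb E[rg],\qquad|\mathbb E[rg]|\le\sqrt{J\,\mathbb Eg^2}. \tag{9}$$

We choose $g$ as in Stein's method. Write $\mathbb E^*$ for expectation under $\rho^*=\rho_\mu^*$. The relation $b^*+2\mu|a^*|=1$ implies $\rho^*(y+z)\le e^{4-z}\rho^*(y)$ for $y,z\ge0$.

(a) Let $q$ be the monic quadratic orthogonal to $1$ and $y$ in $L^2(\rho^*)$. Put $g_0(y)=\rho^*(y)^{-1}\int_y^\infty q\rho^*$. Then $g_0(0)=0$, $|g_0|\le C(1+y^2)$, and

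$$g_0'-g_0+a^*Ug_0=-q,\qquad\mathbb E^*[Ug_0]=\tfrac12\mathbb E^*q^2,\qquad\mathbb Eq=2(\mu-1)_+.$$

By compactness, $\mathbb E^*q^2\asymp1$. For $\mu\ge1$, we have $q=y^2-4y+2$ and $\mathbb E^*q^2=4$.

Let $\chi$ equal $1$ on $[0,R]$, vanish beyond $2R$, and be affine in between. With $g=g_0\chi$, equation (9) becomes

$$(\bar a-a^*)\mathbb E[Ug]+\mathbb E[q(1-\chi)]=2(\mu-1)_+-\mathbb E[g_0\chi']-\mathbb E[rg].$$

Set $\kappa=\frac12\mathbb E[Ug]$ and $\mathcal T=\frac12\mathbb E[q(1-\chi)]$. Since $R^4\sqrt\Delta\to0$, Pinsker's inequality gives $\kappa=\frac14\mathbb E^*q^2+o(1)$ and $\mathbb Eg^2\le C$. Finally $|\mathbb E[g_0\chi']|\le CR\,\mathbb P(Y>R)$, and the variational inequality for relative entropy gives

$$\tfrac R2\,\mathbb P(Y>R)\le\Delta+\log\big(1+e^{R/2}\mathbb P^*(Y>R)\big)\le\Delta+Ce^{-R/2}.$$

(b) Use the same $g$, with $R$ replaced by a large constant. Since $\mathbb E^*[g'-g]=0$, Pinsker's inequality gives $|\mathbb E[g'-g]|\le C\sqrt\Delta$. It also gives $\mathbb E[Ug]\ge1$. Apply (9).

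(c) Suppose $\bar a<0$, and fix a small constant $c_0$. If $\sqrt J\ge c_0(\mu-1)$, the claim follows from (b), because $\Delta\le\mu-1$. Otherwise (a) gives $\mathcal T\ge(\mu-1)/2$. Take

$$g(y)=\log(1+e^{y-R/2})-\log(1+e^{-R/2}).$$

This function satisfies $g'-g\le e^{-R/2}$ and $Ug\ge g^2-Ce^{-R/2}$. Also $g\ge y/3$ for $y>R$, so $\nu:=\mathbb Eg^2\ge(\mu-1)/18$. Now (9) yields $|\bar a|\nu/2\le e^{-R/2}+\sqrt{J\nu}$. ∎

**Proof of Theorem 4.1.** For $\tau\le\tau_c\wedge\tau^\dagger$, use (4), Lemma B.1(a), $\mathcal T\ge0$ and $\mu'\ge0$:

$$\mathcal E(\tau)\le\frac CT\int_0^\tau(\sqrt J+\Delta+T^{-2})\le C\sqrt{\mathcal E(\tau)/T}+\frac CT\int_0^\tau\mathcal E+CT^{-2}.$$

Absorb the square root and apply Grönwall's lemma. Using Lemma B.1(a) once more, we obtain

$$\mathcal E(\tau)\le C/T,\qquad\int_0^{\tau}a_+\le C\qquad(\tau\le\tau_c). \tag{10}$$

If $\mu_1\le1$, then $\tau_c=T$ and $\Delta(T)=D_{\rm KL}(p_1^\sigma\|p_*)$, which proves the theorem. ∎

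### B.2 Escape and Dilation

**Lemma B.2.** *Let $\alpha>0$ and $\beta\ge0$. Suppose $\int_w^sa\le\alpha(s-w)+\beta$ for all $0\le w\le s\le\tau$, and put $\tilde\alpha=\alpha e^{2\beta}$. Then, for $2\le z\le1/\tilde\alpha$,*

$$\mathbb P(U_\tau>e^\beta z)\le CT\,e^{-z+\tilde\alpha z^2/2}.$$

*Proof.* The function $B(s)=\max_{w\le s}\int_w^s(a-\alpha)$ lies in $[0,\beta]$ and satisfies $B'\ge a-\alpha$. Let $V=e^{-B}U$. Where $V>0$, there is no reflection and the drift of $V$ is at most $e^{-2B}(\tilde\alpha V-1)$.

Put $\Phi(z)=z-\tilde\alpha z^2/2$. Let $F$ vanish on $\mathbb R_-$, with $F'(z)=\int_0^ze^{\Phi(z)-\Phi(y)}dy$ for $z>0$. On $\mathbb R_+$, we have $F''+(\tilde\alpha z-1)F'=1$ and $F\le e^z$. Itô's formula gives $\mathbb EF(V_\tau)\le C+\tau$. Since $F(z)\ge e^{\Phi(z)-2}$ in the stated range, Markov's inequality concludes. ∎

**Lemma B.3.** *Let $A_+(\tau)=\int_0^\tau a_+$. For $1\le k\le3$,*

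$$\mathbb E[U_\tau^k;U_\tau>2T]\le Ce^{kA_+(\tau)-cT^2}+CT^3\int_0^\tau e^{k(A_+(\tau)-A_+(w))}(1+a_+(w))\,\mathbb P(U_w>T)\,dw.$$

*Proof.* Let $f(z)=z^k\chi(z/T)$, where $\chi$ is now smooth, nondecreasing, zero below $1$ and one above $2$. Since $f''\le f'$ beyond $2T$, equation (3) gives

$$(\mathbb Ef(U))'\le ka_+\mathbb Ef(U)+CT^3(1+a_+)\,\mathbb P(U>T).$$

Apply Grönwall's lemma and the Gaussian tail bound for $U_0$. ∎

### B.3 Proof of Theorem 4.2

Set

$$\lambda=(\gamma\sigma^{-2})^{1/3}\asymp T^{-1/3},\qquad\xi(\tau)=\lambda^2(\tau-\tau_c)_+,\qquad A(\tau)=\int_{\tau_c}^\tau a.$$

For $\tau\ge\tau_c$ and $\xi\le2$, we have $\mu'=(1+o(1))\lambda^3$ and $\mu-1=\lambda\xi+o(\lambda)$. Let $\xi_0=4^{-1/3}$ and $\xi_c=\sqrt3\,\xi_0<2$. Then

$$\min_{y>0}\Big(y^2+\frac1{2y}\Big)=\xi_c^2,\quad\text{attained at }y=\xi_0. \tag{11}$$

We repeatedly use the bound

$$\int_w^s\sqrt J\le T^{-1/4}\sqrt{s-w}\le T^{-2/5}(s-w)+T^{-1/10}=o(\lambda)(s-w)+o(1). \tag{12}$$

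**Step 1: Escape probabilities.** While $\xi\le2$, Lemma B.1(a) gives $a_+\le\lambda\xi+o(\lambda)+C\sqrt J$. With (10), this implies

$$\lambda\big(A_+(\tau)-A_+(w)\big)\le\tfrac12\big(\xi(\tau)^2-\xi(w)^2\big)+o(1)\qquad(w\le\tau).$$

Fix $\delta>0$. By (12), Lemma B.2 applies at time $w$ with $\alpha=\lambda(\xi(w)+\delta)$ and $\beta=o(1)$. Taking $z=1/\tilde\alpha$ and $z=R/2$ gives

$$\mathbb P(U_w>T)\le\exp\Big(-\frac{1+o(1)}{2\lambda(\xi(w)+\delta)}\Big),\qquad\mathbb P(Y_w>R)\le CTe^{-R/4}. \tag{13}$$

**Step 2: The metastable branch persists up to $\xi_c$.** Fix $\xi_1\in(\xi_0,\xi_c)$. For $\xi(\tau)\le\xi_1$, Lemma B.3 and Step 1 give

$$\lambda\log\mathbb E[U_\tau^2;U_\tau>2T]\le\max_{y\ge0}\Big(\xi_1^2-y^2-\frac1{2(y+\delta)}\Big)+o(1).$$

By (11), the maximum is negative for small $\delta$. With the second bound in (13), we get $\mathcal T=O(T^{-2})$. Lemma B.1(a) now yields

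$$a=\lambda\xi+o(\lambda)+O(\sqrt J)\qquad(\tau\ge\tau_c,\ \xi\le\xi_1). \tag{14}$$

In this range, $\lambda A=\xi^2/2+o(1)$.

**Step 3: The dilation is not undone.** Hypothesis 2.1 gives $\mu-1\ge c(\tau-\tau_c)/T$ for $\tau\ge\tau_c$. So Lemma B.1(c) applies when $\xi\ge\xi_1$. By Cauchy–Schwarz, the integral of $a_-$ over those times is at most $CT^{-1/4}(T\log T)^{1/2}$. Combining this with (14),

$$\int_{\tau_c}^{\tau^\dagger}a_-=o(1/\lambda). \tag{15}$$

**Step 4: The variance constraint stops the dilation.** Let $\xi(\tau_0)=\xi_0$ and $\xi(\tau)\ge\xi_1$, and put $h(w)=e^{A(\tau_0)-A(w)}$. While $\xi\le\xi_1$, equations (12) and (14) give

$$-\log h(\tau_0+s)=(\xi_0+o(1))\lambda s+\lambda^3s^2/2+o(1).$$

Afterwards $h\le e^{-c/\lambda}$, by (15). Dominated convergence therefore gives

$$\int_{\tau_0}^\tau h^j=\frac{1+o(1)}{j\lambda\xi_0},\qquad j=1,2.$$

Dropping the reflection term in (3),

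$$h(\tau)U_\tau\ge-2\mu_1+\int_{\tau_0}^\tau h\,\big(\sqrt2\,dW-(1+\mu')\,dw\big).$$

The right side is Gaussian, with mean $-(1+o(1))/(\lambda\xi_0)$ and variance $(1+o(1))/(\lambda\xi_0)$. It exceeds $1$ with probability $\exp(-(1+o(1))/(2\lambda\xi_0))$. Since $\mathbb EU_\tau^2\le C$, it follows that

$$\lambda A(\tau)\le\frac{\xi_0^2}2+\frac1{4\xi_0}+o(1)=\frac{\xi_c^2}2+o(1).$$

**Step 5: The entropy error.** Let $\xi_1\uparrow\xi_c$ in Steps 2–4. Uniformly on $[\tau_c,\tau^\dagger]$,

$$\lambda A=\tfrac12\min(\xi,\xi_c)^2+o(1),\qquad\lambda A_+=\lambda A+o(1). \tag{16}$$

In particular, the integral of $|a|$ over $\{\xi\ge2\}$ is $o(1/\lambda)$. By (4) and (10),

$$\mathcal E(\tau)=O(1/T)+\int_{\tau_c}^\tau a\mu'=\tfrac12\lambda^2\min(\xi,\xi_c)^2+o(\lambda^2).$$

This is $O(T^{-2/3})$, so $\tau^\dagger$ is the end of the interval. At time $T$ we obtain $\mathcal E\sim\frac32\xi_0^2\lambda^2$, which is the stated asymptotic. Convergence in relative entropy follows from $\Delta\le\mathcal E$.

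**Step 6: Location of the excess variance.** We now know that $\Delta\le C\lambda^2$. By Lemma B.1(b) and (12), Lemma B.2 applies up to time $T$ with $\alpha=C\lambda$ and $\beta=o(1)$. Hence $\mathbb P(U_w>T)\le e^{-c/\lambda}$ for all $w$, and the second bound in (13) holds at $T$.

In Lemma B.3, use (13) when $\xi(w)\le\xi_c$ and this new bound afterwards. With (16), and letting $\delta\to0$,

$$\limsup\lambda\log\mathbb E[U_T^k;U_T>2T]\le\max(\Gamma(k),-c),\qquad\Gamma(k)=\max_{y>0}\Big(\frac k2(\xi_c^2-y^2)-\frac1{2y}\Big).$$

We have $\Gamma(2)=0$ and $\Gamma'(2)=\xi_0^2=\lambda\log L$. Fix $\delta\in(0,1)$. Then

$$\mathbb E[U_T^2;U_T>L^{1+\delta}]\le L^{-(1+\delta)(k-2)}\,\mathbb E[U_T^k;U_T>2T]\qquad(k>2),$$

$$\mathbb E[U_T^2;2T<U_T<L^{1-\delta}]\le L^{(1-\delta)(2-k)}\,\mathbb E[U_T^k;U_T>2T]\qquad(k<2).$$

Both right sides tend to zero for $k$ close enough to $2$. Also $\mathbb E[Y_T^2;R<Y_T\le3T]\to0$ by (13), and $\mathbb E[Y_T^2;Y_T\le R]\to2$ by Pinsker's inequality. Since $\mathbb EY_T^2=2\mu_1$ and $\delta$ is arbitrary, the last claim follows. ∎

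**Proof of Corollary 4.3.** Split $Y_T^2$ over the three sets $\{Y_T\le R\}$, $\{L^{1-\delta/4}\le Y_T\le L^{1+\delta/4}\}$, and the remainder. By Pinsker's inequality, the first part has mean $2+o(1)$ and bounded variance. The third tends to zero in $L^1$.

The second part is nonzero with probability at most $CL^{-2+\delta/2}$. Its mean is $2\mu_1-2+o(1)$ and its variance is at most $CL^{2+\delta/2}$. A union bound and Chebyshev's inequality give the two claims. ∎

## Appendix C: Proofs for Interacting Replicas

### C.1 The Third Moment Equation

Write $\langle\cdot\rangle$ for averages over replicas, and normalize (5) as in Section 3.1. Let $\ell=\langle\ell^i\rangle$. Let $\Pi$ be the orthogonal projector onto $\{\mathbf 1,Y\}^\perp\subset\mathbb R^n$, so that $\Pi_{ii}=1-\frac1n-\frac{(Y^i-1)^2}{nv}$.

Itô's formula applied to the constraints $\langle Y\rangle=1$ and $\langle Y^2\rangle=2\mu$ determines $\zeta$. It gives

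$$dU^i=U^idA-(1+\mu'-\tfrac2n)\,d\tau+\sqrt2\,(\Pi\,dW)^i+d\ell^i,\qquad v\,dA=d\ell+(\mu'-1+\tfrac2n)\,d\tau. \tag{17}$$

In this appendix, $A$ is this random process of finite variation. It satisfies $dA\ge-2\,d\tau$.

The computation (8) applies to the running estimate $\widehat H(\tau)$. Its finite variation part has differential $(1-\frac2n)\,d\log u-\mu'(dA-\mu'd\tau/v)$. Its martingale part has variance $O(1/(nT))$. Thus

$$\widehat H(\tau)=H(p_0)+\log(u/u_0)-\int_0^\tau\mu'\,dA+O_{\mathbb P}(n^{-1}+T^{-1}). \tag{18}$$

Define

$$Q=\tfrac12\langle YU^2\rangle=\tfrac12(\langle Y^3\rangle-4\mu^2).$$

Since $\max_iY^i\le C\sqrt n$, we have $0\le Q\le C\sqrt n$. Direct computation gives $\langle Y^2U\rangle=2Q$ and $\langle Y^i\Pi_{ii}\rangle=1-\frac{2\mu}n-\frac{2Q}{nv}$. Itô's formula then yields

$$dQ=3Q\,dA-\Big(3(\mu-1)+\mu\mu'+\frac{6Q}{nv}\Big)d\tau+dM, \tag{19}$$

where the martingale $M$ satisfies $d[M]/d\tau\le\frac9{2n}\langle Y^2U^2\rangle\le CQ/\sqrt n$. Equivalently,

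$$3\,dA=d\log Q+\Big(\frac{3(\mu-1)+\mu\mu'}Q+\frac6{nv}\Big)d\tau+\frac{d[M]}{2Q^2}-\frac{dM}Q. \tag{20}$$

Put $\Lambda=\log(nT)$. The assumption $n\ge\log^9\sigma$ gives $n^{-1/4}=o(\Lambda^{-2})$. We write w.h.p. for "with probability tending to one".

Let $\widetilde M$ be a continuous martingale with $d[\widetilde M]\le Cn^{-1/2}d\tau$. Apply the exponential martingale inequality on each interval with integer endpoints. A union bound shows that w.h.p., for all $w\le\tau\le T$,

$$|\widetilde M_\tau-\widetilde M_w|\le Cn^{-1/4}\sqrt{\Lambda(1+\tau-w)}\le o(\Lambda^{-1})(1+\tau-w). \tag{21}$$

### C.2 Metastability

**Lemma C.1.** *There is $q_1>0$ such that $Q_0\ge q_1$ and, w.h.p., every unit subinterval of $[0,T]$ contains a time at which $Q\ge q_1$.*

*Proof.* The initial bound follows from (6). For $\epsilon\le1/2$, let $\psi$ be even with $\psi(0)=0$. Let $\psi'$ increase linearly from $0$ to $1$ on $[0,\epsilon]$, decrease linearly to $0$ on $[\epsilon,1]$, and vanish afterwards. Then $\psi$ and $z\psi'(z)$ take values in $[0,1]$, and $\psi'(-2\mu)=0$. By (17) and $dA\ge-2\,d\tau$,

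$$d\langle\psi(U)\rangle\ge\big(\epsilon^{-1}\langle\Pi_{ii}\mathbf 1_{|U^i|<\epsilon}\rangle-C\big)d\tau+d\widetilde M,\qquad d[\widetilde M]\le\tfrac2n\,d\tau.$$

If $Q<\epsilon^2/4$, then $\langle Y\mathbf 1_{|U|\ge\epsilon}\rangle<1/2$. A fraction at least $1/(4\mu_1+2)$ of the replicas then has $|U^i|<\epsilon$, and these have $\Pi_{ii}\ge1/2$. If this lasted for a unit time, (21) would give $1\ge c/\epsilon-C$. This is false for small $\epsilon$. ∎

**Lemma C.2.** *There are $q_0,c_1>0$ and $K\ge1$ such that, w.h.p.,*

$$q_0<Q<K\quad\text{and}\quad\langle Y^4\rangle<K\qquad\text{whenever }\mu\le1+c_1/\Lambda.$$

*Proof.* Set $q_0=e^{-8}q_1$, $\alpha=c_2/\Lambda$ and $c_1=q_0c_2/2$. We choose $K$, then $c_2$, at the end. Stop the system when $Q$ leaves $(q_0,K)$, or $\max_iU^i$ reaches $1/(4\alpha)$, or $\mu$ exceeds $1+c_1/\Lambda$. We show that w.h.p. the first two events do not occur. All estimates hold up to the stopping time.

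*Lower bound on $Q$.* By (19), $dQ\ge-(7Q+o(1))d\tau+dM$. Lemma C.1 and (21) give $Q\ge e^{-7}q_1-o(1)>q_0$.

*Removing the dilation.* Let $B_\tau=\max_{w\le\tau}(A_\tau-A_w-\alpha(\tau-w))\ge0$. We have $(\mu-1)/Q\le\alpha/2$ and $\int\mu\mu'\le C$. So (20) and (21) imply

$$e^{3B}\le C_1Q, \tag{22}$$

with $C_1$ independent of $K$ and $c_2$.

Put $V^i=e^{-B}U^i$. Its martingale part is $\sqrt2e^{-B}(\Pi\,dW)^i$. Where $V^i>0$, its drift is at most $-\frac12e^{-B}$, because $dB\ge dA-\alpha\,d\tau$ and $\alpha U^i\le1/4$.

*Order statistics.* Let $F(z)=\cosh(z_+/4)$. It is log-convex and satisfies $F''-F'/2\le(2-F)/16$. Since $\Pi\preceq\mathrm{Id}$, the drift of a product $\prod_{i\in\mathcal K}F(V^i)$ is at most

$$\frac{e^{-B}}{16}\prod_{i\in\mathcal K}F(V^i)\sum_{i\in\mathcal K}\Big(\frac2{F(V^i)}-1\Big).$$

Let $E_k$ be the average of these products over all sets $\mathcal K$ of size $k$, with $E_0=1$. Its drift is at most $ke^{-B}(2E_{k-1}-E_k)/16$. By telescoping,

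$$\Psi=\sum_{k=1}^n\frac{E_k}{k\,6^k}$$

has drift at most $1$. Maclaurin's inequality and (6) give $E_k\le3^k$ initially, so $\Psi_0\le1$. Hence $\sup\Psi\le nT$ with probability at least $1-2/n$.

On that event, the $k$-th largest value $V^{(k)}$ satisfies $F(V^{(k)})^k\le\binom nkk\,6^knT$. Therefore

$$V^{(k)}_+\le4\log(12en/k)+8\Lambda/k.$$

It follows that $\max_iV^i\le13\Lambda$, and that $\langle V_+^4\rangle$ is bounded by an absolute constant.

*Closing the argument.* By (22), $\langle Y^4\rangle\le C(1+Q^{4/3})$. Thus

$$2Q\le\langle Y^3\rangle\le(2\mu\langle Y^4\rangle)^{1/2}\le C(1+Q^{2/3}).$$

So $Q$ and $\langle Y^4\rangle$ are bounded independently of $K$ and $c_2$. Choose $K$ above both bounds. Finally, $\max_iU^i\le13(C_1K)^{1/3}\Lambda<1/(4\alpha)$ for small $c_2$. ∎

### C.3 Accuracy up to the Threshold

**Lemma C.3.** *At time $\tau_c$, we have $S(m)-\widehat H=O_{\mathbb P}(T^{-1}+n^{-1/4})$.*

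*Proof.* Let $\bar Y^i$, with $\bar U^i=\bar Y^i-2\mu$, be independent copies of (3) driven by the $W^i$. Take $B=\int_0^\tau a_+$, which is bounded on $[0,\tau_c]$ by (10). With $F$ as above,

$$\big(\mathbb EF(e^{-B}\bar U)\big)'\le\tfrac1{16}e^{-B}\big(2-\mathbb EF(e^{-B}\bar U)\big).$$

So every moment of $\bar Y$ is uniformly bounded on $[0,\tau_c]$. The quantity $\bar Q=\frac12\mathbb E[\bar Y\bar U^2]$ is bounded below by Pinsker's inequality. As in (19), it satisfies $\bar Q'=3a\bar Q-3(\mu-1)-\mu\mu'$.

Let $\tau_\star$ be the first time a bound of Lemma C.2 fails, capped at $\tau_c$. W.h.p. $\tau_\star=\tau_c$. Before $\tau_\star$ we have $d[M]\le Cn^{-1}d\tau$, so (20) gives

$$3(dA-a\,d\tau)=d\log\frac Q{\bar Q}+3(\mu-1)\Big(\frac1Q-\frac1{\bar Q}\Big)d\tau+O\Big(\frac1T+\frac1n\Big)d\tau-\frac{dM}Q. \tag{23}$$

We control $Q-\bar Q$ by synchronous coupling. The gain from fixing the variance is related to the convexity found in [15]. Put

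$$D=\langle(U-\bar U)^2\rangle,\qquad\omega=\langle U^2\rangle-\langle\bar U^2\rangle=\mathbb E\bar U^2-\langle\bar U^2\rangle.$$

Then $2\langle(U-\bar U)U\rangle=D+\omega$ and $-2\langle(U-\bar U)\bar U\rangle=D-\omega$. The reflection terms are nonpositive, so

$$dD\le(D+\omega)\,dA+(D-\omega)a\,d\tau+\tfrac4n(1+\sqrt D)\,d\tau+d\widetilde M,\qquad d[\widetilde M]\le\tfrac8nD\,d\tau.$$

Multiplying by $Q^{-1/3}$ cancels the term $D\,dA$, by (19). Up to a martingale, $\widetilde D=DQ^{-1/3}$ satisfies

$$d\widetilde D\le\widetilde D\Big(-\frac{1-\mu}K+a_++\frac CT\Big)d\tau+C|\omega|\big(|dA|+|a|\,d\tau\big)+\frac Cn(1+D)\,d\tau. \tag{24}$$

On each unit interval, we have three bounds.

- First, $\int|a|\le C$, by (10) and $a\ge-2$.
- The variation of $A$ before $\tau_\star$ is bounded in $L^2$, by (20) and $dA\ge-2\,d\tau$.
- Doob's inequality gives $\|\sup|\omega|\|_{L^2}\le Cn^{-1/2}$. Indeed, $\omega$ is a centered average of independent Itô processes whose coefficients have $L^2$ norms $O(1+|a|)$ and $O(1)$.

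The last two terms of (24) thus contribute $O(n^{-1/2})$ per unit interval, in expectation. The function $1-\mu$ is nonincreasing, and $\int_0^\tau(1-\mu)\ge c\tau$ on $[0,\tau_c]$. Grönwall's lemma gives

$$\mathbb E[D_\tau;\tau<\tau_\star]\le Ce^{-c\tau}+\frac{Cn^{-1/2}}{1-\mu(\tau)}.$$

By Cauchy–Schwarz and the moment bounds,

$$(1-\mu)\,\mathbb E\big[|Q-\bar Q|;\tau<\tau_\star\big]\le Ce^{-c\tau}+Cn^{-1/4}.$$

Now integrate (23) against $\mu'$. The logarithmic term is $O(1/T)$ after integration by parts. The martingale term is $O_{\mathbb P}((nT)^{-1/2})$. We obtain

$$\int_0^{\tau_c}\mu'(dA-a\,d\tau)=O_{\mathbb P}(T^{-1}+n^{-1/4}).$$

Proposition 3.1, (10) and (18) conclude. ∎

### C.4 Proof of Theorem 4.4

Part (i) is Lemma C.3. For part (ii), define on $[\tau_c,T]$

$$\widetilde A_\tau=A_\tau-\int_{\tau_c}^\tau\frac{\mu-1}{\max(Q,1)}.$$

By (19), $Qe^{-3\widetilde A}$ is a nonnegative local supermartingale. Apply the maximal inequality from each time $j\in\tau_c+\mathbb N$, using $Q_j\le C\sqrt n$. With probability $1-O(n^{-1/2})$,

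$$Q_\tau e^{-3(\widetilde A_\tau-\widetilde A_j)}\le nT\qquad\text{for all such }j\text{ and all }\tau\ge j.$$

By Lemma C.1, every unit interval contains a time with $Q\ge q_1$. Since also $d\widetilde A\ge-C\,d\tau$, w.h.p.

$$\widetilde A_\tau-\widetilde A_w\ge-\Lambda\qquad\text{for all }\tau_c\le w\le\tau\le T.$$

So $\widetilde A$ stays within $\Lambda$ of its running maximum, which is nondecreasing. Integration by parts gives $\int_{\tau_c}^T\mu'\,d\widetilde A\ge-C\Lambda/T$. By Lemma C.2,

$$\int_{\tau_c}^T\mu'\,dA\ge\frac1K\int_1^{1+c_1/\Lambda}(\mu-1)\,d\mu-\frac{C\Lambda}T=\frac{c_1^2}{2K\Lambda^2}-\frac{C\Lambda}T.$$

After $\tau_c$, we have $S(m)=1+\log(2u)$. Equation (18) and Lemma C.3 therefore give

$$S(m_1)-\widehat H_n^\sigma\ge\frac{c_1^2}{2K\Lambda^2}-O_{\mathbb P}\Big(\frac\Lambda T+n^{-1/4}\Big).$$

The assumptions on $n$ make the last term $o_{\mathbb P}(\Lambda^{-2})$. Since $\Lambda\asymp\log(n\sigma)$, the theorem follows. ∎

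## Appendix D: Existence of Solutions

### D.1 Proof of Proposition 3.2

**Uniqueness.** Couple two solutions of (3) through the same noise and initial value. Their second moments agree, so $D=\mathbb E(U-\widetilde U)^2$ satisfies $D'\le(a+\tilde a)D$. Hence $D=0$.

**Penalization.** Start at any time from a density with the prescribed moments and $H(\rho)\ge0$. For $N\ge1$, solve

$$dY=(aY-b)d\tau+\sqrt2\,dW+d\ell,\qquad a=-N(\tfrac12\mathbb EY^2-\mu),\qquad b=N(\mathbb EY-1).$$

By synchronous coupling, the two moments are locally Lipschitz in $(a,b)\in L^1(d\tau)$. Picard iteration thus gives a solution as long as $(a,b)$ stays bounded. By (7), the functional $\mathcal F=-H(\rho)+(a^2+b^2)/(2N)$ satisfies

$$\mathcal F'=-J_N+a\mu',\qquad J_N=\mathbb E(\partial_y\log\rho+b-aY)^2.$$

While $\mathcal F\le1$, the second moment is bounded and $H(\rho)\ge-1$, uniformly in $N$. These densities are therefore tight and uniformly integrable.

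Let $l(y)=(ay-b)/\sqrt{a^2+b^2}$ and $g=\min(y,1)\max(-1,\min(l,1))$. On a fixed bounded interval, the set where $y\le\epsilon$ or $|l|\le\epsilon$ has length $O(\epsilon)$, uniformly in $(a,b)$. Hence $\mathbb E[gl]\ge c$. Integration by parts gives $\mathbb E[g\,(aY-b)]\le\sqrt{J_N}+2$. Consequently,

$$|a|+|b|\le C(1+\sqrt{J_N}),\qquad\mathcal F'\le-J_N/2+C.$$

So $(a,b)$ is bounded in $L^2$, uniformly in $N$, on an interval of fixed length.

**Limit and continuation.** Take a weakly convergent subsequence as $N\to\infty$. The primitives of $a$ and $b$ converge uniformly. The process $e^{-\int a}Y$ is the Skorokhod reflection of $Y_0+\int e^{-\int a}(\sqrt2\,dW-b\,d\tau)$, so $Y$ converges in $L^2$. The moment defects $a/N$ and $b/N$ vanish, so the limit satisfies both constraints.

For large $\sigma$, Appendix B gives $\Delta\le T^{-1/2}$ on every initial interval of existence. Since $H(\rho^*_\mu)\ge H(\rho^*_{\pi/4})>0.9$, the entropy stays nonnegative. We can therefore repeat the construction up to $T$.

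Finally, $(a,b)$ determines the multipliers in (2). By Girsanov's theorem, that SDE has a weak solution, unique in law, and its normalized modulus has the law of $Y$. ∎

### D.2 Proof of Proposition 3.3

**Local solution.** Put $z=e^{-A}$, $\widetilde Y=zY$ and $d\tilde\ell^i=z\,d\ell^i$. Then (17) reads

$$d\widetilde Y^i=d\tilde\ell^i-\frac{2\mu}v\,d\langle\tilde\ell\rangle+\cdots,\qquad dz=-\frac1v\,d\langle\tilde\ell\rangle+\cdots,$$

where the omitted $d\tau$ and $dW$ terms have locally Lipschitz coefficients.

Suppose that $Q>0$ and that $k$ coordinates vanish. Cauchy–Schwarz gives $1\le2\mu(1-k/n)$, with equality only if $Q=0$. Hence $2\mu k/(nv)<1$. Near this configuration, only those $k$ coordinates are reflected.

Skorokhod's formula expresses $\langle\tilde\ell\rangle$ as the fixed point of a map. On a short interval, its Lipschitz constant in the supremum norm is close to $2\mu k/(nv)$. As in [16], the reflection map is therefore Lipschitz, and Picard iteration gives a unique local solution.

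The defects $\langle Y\rangle-1$ and $\langle Y^2\rangle-2\mu$ solve a homogeneous linear system, so they remain zero. By compactness, the construction continues while $Q$ is bounded away from zero.

**No degeneracy.** Suppose $Q\to0$ along times increasing to the lifetime. Then each $Y^i$ approaches $\{0,2\mu\}$. Since $\langle Y\rangle=1$ and $n\ge8\mu_1$, four fixed replicas have $U^i\to0$ along a subsequence.

While $-2\mu<U^i<0$, the drift of $U^i$ is bounded above, because $dA\ge-2\,d\tau$. Its martingale part extends continuously to the lifetime. So $U^i$ passes from the boundary to $-1/2$ only finitely often. The four replicas are therefore not reflected after some rational time $s$.

Let $\Xi$ be the projection of $Y$ onto the three-dimensional space of zero-sum vectors supported on these four indices. Its quadratic variation is strictly increasing, so we may choose $s$ with $\Xi_s\ne0$.

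Fix such an $s$ and such a quadruple, of which there are countably many. Until one of the four replicas is reflected, $e^{-A}\Xi$ is a local martingale with covariance rate

$$2e^{-2A}\Big(\mathrm{Id}-\frac{\Xi\Xi^\top}{nv}\Big).$$

Hence $1/|e^{-A}\Xi|$ is a nonnegative local supermartingale, and is almost surely bounded. Since $A$ is bounded below, $\Xi$ cannot approach zero. This contradicts $U^i\to0$ for the four replicas. ∎
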